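# The Krylov solver sets the complexity of inexact Gauss-Newton methods with exact or sampled Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact Gauss-Newton line-search methods whose models are not regularized and may have arbitrarily small singular values. The step is computed by LSMR, by LSQR or, for symmetric Jacobians, by MINRES-QLP. The three solvers are stopped by the same test with the same constant forcing term. We prove that, with a cap on the length of the step, the worst-case expected number of outer iterations needed to bring the gradient norm below $\epsilon$ has exact order $\epsilon^{-2}$, $\epsilon^{-4}$ and $\epsilon^{-8}$, respectively. Without the cap, these orders hold up to a logarithm for exact Jacobians, and each exponent grows by two for probabilistically accurate models. We also determine the dependence on the number of unknowns.

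## 1 Introduction

We consider the nonlinear least-squares problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|R(x)\|^2, \tag{1}$$

where $R:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$. Square nonlinear systems correspond to $m=n$.

Bellavia, Malaspina and Morini [1] solve (1) by a line-search Gauss-Newton method in which $J(x_k)$ and $R(x_k)$ are replaced by sampled versions $\widetilde J_k$ and $\widetilde R_k$. A Krylov solver is applied to $\min_s\|\widetilde J_ks+\widetilde R_k\|$ until

$$\|\widetilde J_k^T(\widetilde J_ks+\widetilde R_k)\|\le\eta\,\|\widetilde J_k^T\widetilde R_k\|, \tag{2}$$

where $\eta$ is the forcing term. They recommend LSMR [8], LSQR [14] and, for symmetric matrices, MINRES-QLP [5]. They prove a single bound, $O(\epsilon^{-2})$, on the expected number of iterations needed to reach $\|\nabla f(x_k)\|\le\epsilon$.

That bound requires either a Tikhonov term or, with fixed probability, a uniform lower bound on the nonzero singular values of $\widetilde J_k$. Accurate sampling does not secure the latter. If $\widetilde J_k$ has larger rank than $J(x_k)$, it has a nonzero singular value of size at most $\|J(x_k)-\widetilde J_k\|$.

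We ask whether the three solvers remain interchangeable when both requirements are dropped. We show that each of them, stopped at its first iterate satisfying (2), gives a convergent method, and that the three methods have different complexities. Define

$$\mathcal C_\epsilon=\begin{cases}\epsilon^{-2}&\text{for LSMR},\\ \epsilon^{-2}\min\{n,\epsilon^{-2}\}&\text{for LSQR},\\ \epsilon^{-4}\min\{n,\epsilon^{-2}\}^2&\text{for MINRES-QLP}.\end{cases} \tag{3}$$

If the length of the step is capped by a fixed multiple of the norm of the model gradient, the worst-case expected number of iterations is $\Theta(\mathcal C_\epsilon)$ for $n\ge2$. When $n$ is unrestricted, our results read as follows.

| Solver | Cap, exact or random models | No cap, exact models (up to a factor $\log\frac1\epsilon$) | No cap, random models |
|---|---|---|---|
| LSMR | $\Theta(\epsilon^{-2})$ | $\epsilon^{-2}$ | $\Theta(\epsilon^{-4})$ |
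| LSQR | $\Theta(\epsilon^{-4})$ | $\epsilon^{-4}$ | $\Theta(\epsilon^{-6})$ |
| MINRES-QLP | $\Theta(\epsilon^{-8})$ | $\epsilon^{-8}$ | $\Theta(\epsilon^{-10})$ |

The lower bounds hold for every $\eta\in(0,1)$ and every sufficiently small Armijo constant, including the value used in [1]. The differences come from the angle between the step and the negative model gradient. For LSMR its cosine is at least $\eta$ for every matrix, while for the other two solvers it can tend to zero with $\epsilon$.

It is known that line-search Newton iterations with exact steps can converge to non-stationary points [2, 15]. Levenberg-Marquardt regularization restores an $O(\epsilon^{-2})$ bound [17], and Yudin and Gasnikov [18] show that this order is optimal among Gauss-Newton-type methods for a scaled stationarity measure. The truncated method in [7] obtains global convergence by modifying the matrix along a subsequence of iterations. The Newton-MR methods in [12, 16] assume a bounded pseudoinverse.

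The use of early termination as a regularization is familiar from inverse problems, where Hanke [9] gives a local analysis. Liu and Roosta [13] and Lim and Roosta [11] derive complexity bounds for Newton methods from properties of minimum residual solvers, using stopping tests designed for the purpose. The point that the inner solver affects the outer guarantees is made in [11]. Fong and Saunders [8] argue that LSMR is safer than LSQR to terminate early on linear problems. Compared with these works, we keep the plain model and the test (2), make no assumption on small singular values, and separate the solvers by matching upper and lower bounds. We know of no earlier separation of this kind.

Section 2 describes the method and the solvers. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1 Notations

The symbol $\|\cdot\|$ denotes the 2-norm. Coordinates are numbered from zero, and $e_0,e_1,\dots$ are the coordinate vectors. We write $\mathcal K_j(B,v)=\operatorname{span}\{v,Bv,\dots,B^{j-1}v\}$, with $\mathcal K_0=\{0\}$. Arithmetic is exact throughout.

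## 2 The line-search method and its solvers

A model at $x_k$ is a pair $(\widetilde J_k,\widetilde R_k)$ with $\|\widetilde R_k\|\le\|R(x_k)\|$. This covers both the row compression and the Jacobian sampling of [1], whose factor $1/m$ can be absorbed into $R$. The model is *exact* if it equals $(J(x_k),R(x_k))$. When MINRES-QLP is used, $\widetilde J_k$ is required to be symmetric.

> **Algorithm 2.1. $k$-th iteration**
>
> Given $x_k$, constants $c,\tau,\eta\in(0,1)$ and $\Lambda\in[1,\infty]$, and the step-length $t_k$, with $t_0=1$.
>
> **Step 1.** Draw a model and set $g_k=\widetilde J_k^T\widetilde R_k$. Start the solver from zero, and let $s_k$ be its first iterate satisfying (2).
>
> **Step 2.** Set $d_k=s_k$. If $\Lambda<\infty$, halve $d_k$ as long as $\|d_k\|>\Lambda\|g_k\|$.
>
> **Step 3.** If
> $$f(x_k+t_kd_k)\le f(x_k)+c\,t_k\,g_k^Td_k, \tag{4}$$
> set $x_{k+1}=x_k+t_kd_k$ and $t_{k+1}=\min\{1,t_k/\tau\}$ (successful iteration).
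> Otherwise set $x_{k+1}=x_k$ and $t_{k+1}=\tau t_k$ (unsuccessful iteration).

For $\Lambda=\infty$ this is the scheme of [1] with maximal step-length one and a constant forcing term, as in the experiments reported there. The cap in Step 2 preserves the direction and needs no function evaluations.

### 2.1 The three solvers

Fix $k$ and write $A=\widetilde J_k$, $b=-\widetilde R_k$, $g=-A^Tb$ and $\gamma=\eta\|g\|$. If $g=0$, then $s_k=0$, so suppose $g\ne0$. The $j$-th inner iterate is defined as follows.

- LSQR minimizes $\|b-As\|$ over $\mathcal K_j=\mathcal K_j(A^TA,A^Tb)$.
- LSMR minimizes $\|A^T(b-As)\|$ over the same space.
- MINRES-QLP minimizes $\|b-As\|$ over $\mathcal K_j=\mathcal K_j(A,b)$, and selects the shortest minimizer.

Let $\ell\ge1$ be the first index at which (2) holds. For LSQR and MINRES-QLP we denote the iterates by $s^{(j)}$ and set

$$r_j=b-As^{(j)},\qquad z_j=A^Tr_j,\qquad \Delta_j=-g^Ts^{(j)}.$$

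For these two solvers, $\|z_j\|>\gamma$ for all $j<\ell$.

**Lemma 2.1.** *For LSQR and MINRES-QLP,*

$$0\le z_j^Ts^{(i)}\le\Delta_i=\|As^{(i)}\|^2\le\|b\|^2,\qquad 0\le j\le i. \tag{5}$$

*Moreover, $\dim\mathcal K_\ell=\ell$ and*

$$\ell\le\min\{n,\ 2\|A\|^2\|b\|^2/\gamma^2\}. \tag{6}$$

*Proof.* Optimality gives $r_j\perp A\mathcal K_j$, that is, $z_j\perp\mathcal K_j$. The spaces are nested, so for $j\le i$,

$$z_j^Ts^{(i)}=r_j^T(b-r_i)=\|r_j\|^2-\|r_i\|^2.$$

Since $z_0=-g$ and $\|r_j\|$ is nonincreasing, (5) follows.

For both solvers $z_j\in\mathcal K_{j+2}$. If $\mathcal K_{j+1}=\mathcal K_j$, then $z_j$ both lies in $\mathcal K_j$ and is orthogonal to it, so $z_j=0$. Hence $\ell=\dim\mathcal K_\ell\le n$. Comparing $s^{(j+2)}$ with $s^{(j)}+z_j/\|A\|^2$ gives

$$\|r_{j+2}\|^2\le\|r_j\|^2-\|z_j\|^2/\|A\|^2.$$

Summing over $j<\ell$ yields $\ell\gamma^2\le2\|A\|^2\|b\|^2$. ∎

LSMR stops no later than LSQR, so Step 1 is well defined for all three solvers.

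## 3 Upper bounds on the iteration complexity

We first bound the angle between $s_k$ and $-g_k$. We then identify step-lengths that are accepted, and finally bound the expected number of iterations.

### 3.1 Angle of the trial step

**Theorem 3.1.** *Let $g\ne0$, and let $s$ be the step returned by one of the three solvers after $\ell$ iterations. Then*

$$(1-\eta)^2\frac{\|g\|^2}{\|A\|^2}\le\|As\|^2\le-g^Ts\le\|b\|^2, \tag{7}$$

*and*

$$\frac{-g^Ts}{\|g\|\,\|s\|}\ \ge\ \begin{cases}\eta&\text{for LSMR},\\[2pt] \eta/\sqrt\ell&\text{for LSQR},\\[4pt] \dfrac{(1-\eta)\,\eta^2}{3\ell}\,\dfrac{\|g\|}{\|A\|\,\|b\|}&\text{for MINRES-QLP}.\end{cases} \tag{8}$$

The argument for LSMR rests on the classical representation of minimum residual iterates as averages of conjugate gradient iterates [6, 10], which we rederive. The argument for MINRES-QLP allows $A$ to be singular and indefinite.

*Proof.* The test (2) gives $\|A^TAs\|\ge(1-\eta)\|g\|$, which implies the first inequality in (7). For LSQR and MINRES-QLP the other two are contained in (5).

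*LSQR.* Here $z_j\in\mathcal K_{j+1}$ and $z_j\perp\mathcal K_j$. Thus $z_0,\dots,z_{i-1}$ is an orthogonal basis of $\mathcal K_i$ as long as these vectors are nonzero. By (5),

$$\|s^{(i)}\|^2=\sum_{j<i}\frac{(z_j^Ts^{(i)})^2}{\|z_j\|^2}\le\Delta_i^2\sum_{j<i}\|z_j\|^{-2}. \tag{9}$$

Taking $i=\ell$ gives $\|s\|\le\sqrt\ell\,\Delta_\ell/\gamma$, which is (8).

*LSMR.* Let $\ell$ be the stopping index of LSMR, while $s^{(j)}$, $z_j$ and $\Delta_j$ still refer to LSQR. The vectors $z_0,\dots,z_\ell$ are mutually orthogonal and only the last can vanish, so they are affinely independent. They are the images of $s^{(0)},\dots,s^{(\ell)}$ under an affine map. Therefore, for $i\le\ell$, the affine hull of $s^{(0)},\dots,s^{(i)}$ is $\mathcal K_i$.

It follows that the $i$-th LSMR iterate is $\sum_{j\le i}\lambda_js^{(j)}$, where the weights minimize $\sum_j\lambda_j^2\|z_j\|^2$ subject to $\sum_j\lambda_j=1$. These weights are nonnegative. For $i=\ell-1$ the minimum equals $\big(\sum_{j<\ell}\|z_j\|^{-2}\big)^{-1}$, and it exceeds $\gamma^2$ because LSMR has not stopped.

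Hence (9) gives $\|s^{(j)}\|\le\Delta_j/\gamma$ for every $j\le\ell$. With the weights for $i=\ell$, we obtain

$$\|s\|\le\sum_j\lambda_j\Delta_j/\gamma=-g^Ts/\gamma,$$

which is (8). Convexity and (5) give $\|As\|^2\le\sum_j\lambda_j\Delta_j=-g^Ts\le\|b\|^2$.

*MINRES-QLP.* The claim is invariant under scaling, so let $\|A\|=\|b\|=1$ and write $\Delta=\Delta_\ell$. Let $v_0=b,v_1,\dots,v_q$ be the orthonormal Lanczos basis of $\mathcal K_{\ell+1}$. By Lemma 2.1, $q\in\{\ell-1,\ell\}$. For $j\le q$,

$$Av_j=\beta_jv_{j-1}+\mu_jv_j+\beta_{j+1}v_{j+1},$$

where $\beta_0=0$ and $\beta_1,\dots,\beta_q\in(0,1]$. If the Lanczos process ends at $v_q$, we set $\beta_{q+1}=0$.

Define $u_0=1$ and $\beta_ju_{j-1}+\mu_ju_j+\beta_{j+1}u_{j+1}=0$ for $j<q$, and let $S_j=\sum_{i\le j}u_i^2$. The vectors of $\mathcal K_{j+1}$ orthogonal to $A\mathcal K_j$ are the multiples of $\sum_{i\le j}u_iv_i$, and $r_j$ is the projection of $b$ on this line. Hence, for $j<q$,

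$$r_j=\frac1{S_j}\sum_{i\le j}u_iv_i,\qquad z_j=\frac{\beta_{j+1}}{S_j}\,(u_jv_{j+1}-u_{j+1}v_j). \tag{10}$$

Write $s=\sum_{j<\ell}y_jv_j$, and set $y_j=0$ for $j\ge\ell$. We show that $(y_j)$ is close to a slowly varying multiple of $(u_j)$. Put $Y_j=(y_j,y_{j+1})^T$. For $j<q$, put $U_j=(u_j,u_{j+1})^T$ and decompose

$$Y_j=\chi_jU_j+W_j,\qquad W_j\perp U_j.$$

By (10) and (5),

$$\beta_{j+1}\|U_j\|>\gamma S_j,\qquad \|W_j\|=\frac{|z_j^Ts|}{\|z_j\|}\le\frac\Delta\gamma. \tag{11}$$

Set $\chi_q=0$ and $W_q=Y_q$. Then $\|W_q\|\le\Delta/\gamma$ as well. Indeed, if $q=\ell$, then $Y_q=0$. If $q=\ell-1$, then $\mathcal K_\ell$ is invariant, so $z_{\ell-1}$ is a multiple of $v_{\ell-1}$, and (5) gives $|y_{\ell-1}|\le\Delta/\gamma$.

Fix $j<q$. The second component of $Y_j-\chi_{j+1}U_j$ equals the first component of $W_{j+1}$. Its first component satisfies

$$\beta_{j+1}(y_j-\chi_{j+1}u_j)=v_{j+1}^TAs-(\mu_{j+1},\beta_{j+2})\,W_{j+1}.$$

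This identity follows from the recurrence for $u$ when $j+1<q$, and from $\chi_q=0$ when $j+1=q$. Since $\|As\|=\sqrt\Delta$ and $\|(\mu_{j+1},\beta_{j+2})\|\le1$, we deduce from (11) that

$$\gamma S_j|\chi_j-\chi_{j+1}|\le\beta_{j+1}\|Y_j-\chi_{j+1}U_j\|\le\sqrt\Delta+\frac{2\Delta}\gamma\le\Big(\frac\eta{1-\eta}+2\Big)\frac\Delta\gamma.$$

The last step uses $\sqrt\Delta\ge(1-\eta)\gamma/\eta$, from (7).

Summation by parts and (10) give

$$s=\sum_{j<q}(\chi_j-\chi_{j+1})S_jr_j+\sum_{j<\ell}(e_0^TW_j)\,v_j.$$

As $\|r_j\|\le1$ and $\gamma\le1$, we conclude that

$$\|s\|\le\Big(\frac\eta{1-\eta}+3\Big)\frac{\ell\Delta}{\gamma^2}\le\frac{3\ell\Delta}{(1-\eta)\gamma^2},$$

which is (8). ∎

By (7), $g_k^Td_k\le0$ for every model. Consequently $f(x_k)$ is nonincreasing, and $\|\widetilde R_k\|\le\rho:=\|R(x_0)\|$ for all $k$.

### 3.2 Acceptance of the trial step

**Assumption 3.2** (smoothness). *There is $L>0$ such that*

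$$f(x+d)\le f(x)+\nabla f(x)^Td+\tfrac L2\|d\|^2$$

*for all $d$ and all $x$ with $f(x)\le f(x_0)$.*

This holds if $\nabla f$ is Lipschitz continuous, as assumed in [1]. It also holds, with $L=C\rho+C^2$, if $J$ is bounded by $C$ and Lipschitz continuous with constant $C$. To see this, expand $\frac12\|R(x)+(R(x+d)-R(x))\|^2$.

**Assumption 3.3** (true iterations). *Given $\alpha,\kappa>0$, call iteration $k$ true if*

$$\|\nabla f(x_k)-g_k\|\le\alpha t_k\|g_k\|\quad\text{and}\quad\|\widetilde J_k\|\le\kappa.$$

*There is $\delta<\frac12$ such that each iteration is true with probability at least $1-\delta$, conditionally on the previous models.*

The first inequality is the accuracy requirement of [1] for row compression. For Jacobian sampling it follows, with another constant $\alpha$, from the conditions $\|J(x_k)-\widetilde J_k\|\le\alpha t_k$ and $\|R(x_k)\|\le\kappa_3\|g_k\|$ used there.

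For $\epsilon\in(0,\frac12]$, let $N_\epsilon$ be the first $k$ with $\|\nabla f(x_k)\|\le\epsilon$. A true iteration $k<N_\epsilon$ has $\|g_k\|\ge\bar\epsilon:=\epsilon/(1+\alpha)$. By (6) and (8), it therefore satisfies

$$-g_k^Td_k\ge\omega\|g_k\|\|d_k\|,\qquad \omega=\frac{\omega_0}{\epsilon\sqrt{\mathcal C_\epsilon}}, \tag{12}$$

where $\omega_0\in(0,1]$ depends only on $\eta,\alpha,\kappa,\rho$.

**Lemma 3.4.** *Suppose that Assumption 3.2 holds, and define*

$$\bar\Lambda=\min\Big\{\Lambda,\frac{\rho^2}{\omega\bar\epsilon^2}\Big\},\qquad \bar t=\frac{(1-c)\,\omega}{\alpha+L\bar\Lambda/2},\qquad D=c\,\bar\epsilon^2\min\Big\{\frac{(1-\eta)^2}{\kappa^2},\frac{\Lambda\omega}2\Big\}.$$

*Let iteration $k<N_\epsilon$ be true. If $t_k\le\bar t$, it is successful. If it is successful, then $f(x_k)-f(x_{k+1})\ge t_kD$.*

*Proof.* By (7) and (12), $\omega\|g_k\|\|d_k\|\le\rho^2$. Together with Step 2 this gives $\|d_k\|\le\bar\Lambda\|g_k\|$. Therefore

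$$\begin{aligned}f(x_k+t_kd_k)-f(x_k)-ct_kg_k^Td_k&\le(1-c)t_kg_k^Td_k+\alpha t_k^2\|g_k\|\|d_k\|+\tfrac L2t_k^2\|d_k\|^2\\&\le t_k\|g_k\|\|d_k\|\big(t_k(\alpha+L\bar\Lambda/2)-(1-c)\omega\big),\end{aligned}$$

which proves the first claim.

If $d_k=s_k$, the second claim follows from (4) and (7). Otherwise $\|d_k\|>\Lambda\|g_k\|/2$, and it follows from (4) and (12). ∎

### 3.3 Expected number of iterations

**Theorem 3.5.** *Suppose that Assumptions 3.2 and 3.3 hold, and let $\mathcal C_\epsilon$ be given by (3).*

*i) If $\Lambda<\infty$, then $\mathbb E[N_\epsilon]=O(\mathcal C_\epsilon)$.*

*ii) If $\Lambda=\infty$, then $\mathbb E[N_\epsilon]=O(\epsilon^{-2}\mathcal C_\epsilon)$.*

*iii) If $\Lambda=\infty$ and the models are exact, then $N_\epsilon=O(\mathcal C_\epsilon\log\frac1\epsilon)$.*

*The constants depend only on $c,\tau,\eta,\alpha,\delta,\kappa,L,\rho$ and, in i), on $\Lambda$.*

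*Proof.* Lemma 3.4 places the method in the framework of Cartis and Scheinberg [4]. We give a short direct argument. Write $t_k=\tau^{i_k}$, let $I$ be the least nonnegative integer with $\tau^I\le\bar t$, and set

$$\Psi_k=|i_k-I|+\frac{2f(x_k)}{\tau^ID}\ge0.$$

No iteration increases $\Psi_k$ by more than one. A true iteration $k<N_\epsilon$ decreases it by at least one, as the following cases show.

- If it is unsuccessful, then $i_k<I$ and $i_{k+1}=i_k+1$.
- If it is successful and $i_k>I$, then $i_{k+1}=i_k-1$.
- If it is successful and $i_k\le I$, the second term of $\Psi_k$ drops by at least two.

The event $\{k<N_\epsilon\}$ is determined by the previous models, and on it the conditional expected decrease of $\Psi_k$ is at least $1-2\delta$. Summing over $k$, we obtain

$$\mathbb E[N_\epsilon]\le\frac1{1-2\delta}\Big(I+\frac{2f(x_0)}{\tau^ID}\Big).$$

In all cases $\tau^I\ge\min\{1,\tau\bar t\}$ and $I=O(\log\frac1\epsilon)$. If $\Lambda<\infty$, then $\tau^I=\Omega(\omega)$ and $D=\Omega(\omega\epsilon^2)$. If $\Lambda=\infty$, then $\tau^I=\Omega(\omega^2\epsilon^2)$ and $D=\Omega(\epsilon^2)$. Since $\omega^2\epsilon^2=\omega_0^2/\mathcal C_\epsilon$, this proves i) and ii).

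In case iii) every iteration is true, so a run of consecutive unsuccessful iterations has length at most $I$. If $k$ is the last index of a run, then Assumption 3.2, (12) and the failure of (4) give

$$t_k\|s_k\|>2(1-c)\omega\epsilon/L.$$

Iteration $k+1$ uses the same step and is successful, so it reduces $f$ by at least $2c(1-c)\tau\omega^2\epsilon^2/L$. Hence there are $O(\mathcal C_\epsilon)$ runs and $O(I\mathcal C_\epsilon)$ unsuccessful iterations.

The successful iterations with $t_k<1$ are at most as many as the unsuccessful ones. Those with $t_k=1$ number at most $f(x_0)/D=O(\epsilon^{-2})$. ∎

The solvers can differ in order only when the gradient is small relative to the residual. If $\|\widetilde R_k\|\le\kappa_3\|g_k\|$ on true iterations, then (6)–(8) bound both the angle and $\|s_k\|/\|g_k\|$ independently of $\epsilon$. The same proof then gives $O(\epsilon^{-2})$ for all three solvers, without a cap.

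## 4 Lower bounds on the iteration complexity

We build a scalar equation on which damped Newton steps make slow progress. We then embed it in a system with a much larger gradient, on which the solver cannot meet (2) before it has computed the full Newton step.

Throughout this section we suppose that

$$c\le\tau^3/16. \tag{13}$$

The values $c=10^{-4}$ and $\tau=\frac12$ used in [1] satisfy this condition.

### 4.1 A scalar equation

We prescribe the iterates and interpolate between them, following the technique of Cartis, Gould and Toint [3]. Here the rejected trial points must also be kept away from all later iterates.

**Lemma 4.1.** *There are $C_1>0$ and $\phi_{\min}\in(0,1)$, depending only on $\tau$, with the following property. Let $0<\sigma\le1$ and $\sigma^2/2\le\theta\le1$. Then there is $\phi\in C^1(\mathbb R)$ such that:*

*i) $\phi(0)=1$, $\phi$ has a zero, and $\phi'$ is bounded by $C_1$ and Lipschitz continuous with constant $C_1$;*

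*ii) if Step 3 is iterated on $f=\phi^2/2$ from $x_0=0$, with $g_k=f'(x_k)$ and $d_k=-\theta\phi(x_k)/\phi'(x_k)$, then*

$$\phi(x_k)\ge\phi_{\min}\quad\text{and}\quad\sigma\le-\phi'(x_k)\le\tfrac65\sigma\qquad\text{for all }k\le\sigma^{-2}.$$

*Proof.* Let $K=\lceil3\tau^{-3}\rceil$ and $N=\lceil\sigma^{-2}\rceil$. By (13), $2cK\le\frac12$. Let $t_*$ be the smallest of the numbers $1,\tau,\tau^2,\dots$ with $\theta t_*\ge\sigma^2/2$. Define

$$T_j=\theta\max\{\tau^{\lfloor j/K\rfloor},t_*\},\qquad \phi_0=1,\qquad \phi_{j+1}=(1-2cT_j)\phi_j,\qquad H_j=\frac{5T_j\phi_j}{6\sigma}.$$

Since $\theta t_*<\sigma^2/(2\tau)$,

$$\sum_{j<N+K}T_j\le\frac K{1-\tau}+\frac{K+2}{2\tau}.$$

Thus $\phi_j\ge\phi_{\min}$ for $j\le N+K$, with $\phi_{\min}$ depending only on $\tau$. For $i\le j\le i+K$ we have $T_j\ge\tau T_i$ and $\phi_j\ge\phi_i/2$, and so

$$\tfrac\tau2H_i\le H_j\le H_i. \tag{14}$$

*Nodes.* We take $\xi_0=0$ and $\xi_{j+1}=\xi_j+h_j$, with $h_j\in[H_j,\frac65H_j]$ chosen below. Call $\xi_i+\tau^{-1}h_i$ and $\xi_i+\tau^{-2}h_i$ the *forbidden points of index $i$*. By (14),

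$$\xi_{i+K}-\xi_i\ge\tfrac32\tau^{-2}H_i>\tau^{-2}h_i,$$

so both points lie in $(\xi_{i+1},\xi_{i+K})$.

Let $\zeta=\min\{1/(20K),\tau^{-1}-1\}$. Choose $h_j$ inductively so that $\xi_{j+1}$ is at distance at least $\zeta H_j$ from all forbidden points with index $j-K<i\le j$. For $i=j$ this is automatic. The other points number fewer than $2K$ and exclude a set of length less than $H_j/5$, so a choice exists.

A forbidden point of index $i$ that lies in $[\xi_j,\xi_{j+1})$ has $i<j<i+K$. It is therefore at distance at least $\zeta H_j$ from both ends of that interval.

*Interpolation.* Let $a_j=T_j\phi_j/h_j\in[\sigma,\frac65\sigma]$ and $B=9(1+\tau^{-1})/\zeta^2$. For $j<N+K$ and $z\in[0,1]$, set

$$\phi(\xi_j+zh_j)=\phi_j+T_j\phi_j\big(P_j(z)+Bz^2(1-z)^2\big),$$

where $P_j$ is the cubic with

$$P_j(0)=0,\qquad P_j(1)=-2c,\qquad P_j'(0)=-1,\qquad P_j'(1)=-a_{j+1}/a_j.$$

Then $\phi(\xi_j)=\phi_j$ and $\phi'(\xi_j)=-a_j$. Extend $\phi$ along its tangents outside $[0,\xi_{N+K}]$. This gives a $C^1$ function with a zero.

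On the $j$-th interval, $|\phi'|$ and $|\phi''|$ are bounded by an absolute constant times $(1+B)a_j$ and $(1+B)a_j/h_j$, respectively. Since $a_j/h_j=a_j^2/(T_j\phi_j)\le3/\phi_{\min}$, claim i) follows.

*The iteration.* Let $y=\xi_j+zh_j$ be a forbidden point of index $i\le N$. Then $z(1-z)\ge\zeta/3$. The Hermite form of the cubic gives $|P_j|\le2c+\frac4{27}(1+\frac65)\le1$. Using (14),

$$\phi(y)\ge\phi_j+\tau^{-1}T_j\phi_j\ge\phi_j+2cK\,T_i\phi_i\ge\phi_i.$$

Hence a trial step from $\xi_i$ to $y$ is rejected.

From $\xi_i$, the step-length $t$ produces the trial point $\xi_i+(t\theta/T_i)h_i$. For $t=T_i/\theta$ this is $\xi_{i+1}$, which is accepted because $\phi_{i+1}^2\le(1-2cT_i)\phi_i^2$. By induction, the first step-length tried at $\xi_i$ satisfies $t\theta/T_i\in\{1,\tau^{-1},\tau^{-2}\}$. The iteration therefore visits $\xi_0,\xi_1,\dots,\xi_N$ in order, which proves ii). ∎

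### 4.2 Linear systems on which the solvers do not stop early

Let the integer $\nu\ge2$ and $\beta>0$ satisfy $\nu\beta^2\le(1-\eta)/25$. Define

$$M=\begin{pmatrix}\beta^2(1-\frac1\nu)&-\beta&&\\-\beta&2&-1&\\&-1&\ddots&\ddots\\&&\ddots&2\end{pmatrix}\in\mathbb R^{\nu\times\nu},\qquad w=e_0+\beta\sum_{j=1}^{\nu-1}\Big(1-\frac j\nu\Big)e_j.$$

Then $Mw=0$, $\|M\|\le4$ and $1\le\|w\|\le2$. The trailing block of order $\nu-1$ is positive definite, so $M$ is positive semidefinite with kernel spanned by $w$. Consequently $M_\lambda=M+\lambda e_0e_0^T$ is positive definite for every $\lambda>0$.

**Lemma 4.2.** *Let $\beta^2/\nu\le\lambda\le4\beta^2/\nu$, and let $b$ be a nonzero multiple of $e_0$. Apply MINRES-QLP with $A=M_\lambda$, or LSQR with a square matrix $A$ such that $AA^T=M_\lambda$. Then the solver returns $A^{-1}b$, and $\beta\le\|A^Te_0\|\le2\beta$.*

*Proof.* We may take $b=e_0$. In both cases $A\mathcal K_j=M_\lambda\operatorname{span}\{e_0,\dots,e_{j-1}\}$, so the two solvers have the same residuals. Set

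$$u_0=1,\qquad u_j=\beta\Big(1+j\Big(\frac\lambda{\beta^2}-\frac1\nu\Big)\Big)\quad(1\le j\le\nu),\qquad S_j=\sum_{i\le j}u_i^2.$$

Then $\beta\le u_1\le\dots\le u_\nu\le4\beta$ and $S:=S_{\nu-1}\le1+16\nu\beta^2$. As in (10), $r_j=S_j^{-1}\sum_{i\le j}u_ie_i$ for $j<\nu$. With the convention $e_\nu=0$,

$$M_\lambda r_0=\beta(u_1e_0-e_1),\qquad M_\lambda r_j=S_j^{-1}(u_{j+1}e_j-u_je_{j+1})\quad(1\le j<\nu).$$

For MINRES-QLP this gives $\|z_0\|=\beta\sqrt{S_1}$ and $\|z_j\|\ge\beta/S$. For LSQR, $\|z_j\|^2=r_j^TM_\lambda r_j$, so $\|z_0\|^2=\beta u_1$ and $\|z_j\|^2=u_ju_{j+1}/S_j^2\ge\beta u_1/S^2$ for $1\le j<\nu$.

In both cases $\beta\le\|z_0\|\le2\beta$ and, for $j<\nu$,

$$\|z_j\|/\|z_0\|\ge S^{-3/2}\ge1-24\nu\beta^2>\eta.$$

The solver therefore stops at $j=\nu$, where the residual vanishes. ∎

### 4.3 Sharpness of the bounds

**Theorem 4.3.** *Suppose that (13) holds. There are positive constants $C$, $c_0$ and $\epsilon_0$, depending only on $\tau$ and $\eta$, such that the following holds for each solver, each $n\ge2$ and each $\epsilon\le\epsilon_0$, with $x_0=0$.*

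*i) For every $\Lambda\in[1,\infty]$ there is $R:\mathbb R^n\to\mathbb R^n$ on which Algorithm 2.1 with exact models has $N_\epsilon\ge c_0\mathcal C_\epsilon$. The map $R$ has a zero and $\|R(0)\|=1$. Its Jacobian is bounded by $C$, is Lipschitz continuous with constant $C$, and is symmetric in the case of MINRES-QLP.*

*ii) For $\Lambda=\infty$ there are an affine map $R:\mathbb R^n\to\mathbb R^n$, with $\|J\|\le1$ and $\|R(0)\|=1$, and models with $g_k=\nabla f(x_k)$ and $\|\widetilde J_k\|\le C$, for which $N_\epsilon\ge c_0\epsilon^{-2}\mathcal C_\epsilon$.*

*Proof.* Let $\beta=3\epsilon/\phi_{\min}$. For LSQR and MINRES-QLP, let

$$\nu=\min\big\{n,\lfloor(1-\eta)/(25\beta^2)\rfloor\big\},$$

which is at least two for small $\epsilon_0$. For LSMR, let $\nu=1$. Choose $Q\in\mathbb R^{\nu\times\nu}$, $v,p\in\mathbb R^\nu$ and $\sigma_0$ as follows.

| Solver | $Q$ | $v$ | $p$ | $\sigma_0$ |
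|---|---|---|---|---|
| LSMR | $0$ | $1$ | $1$ | $\beta$ |
| LSQR | $M^{1/2}$ | $w/\lVert w\rVert$ | $w/\lVert w\rVert$ | $\beta/\sqrt\nu$ |
| MINRES-QLP | $M$ | $e_0$ | $w$ | $\beta^2/\nu$ |

In each case $Qp=0$, $v^Tp=1$ and $\sigma_0^{-2}=\Theta(\mathcal C_\epsilon)$. For $a\in[\sigma_0,2\sigma_0]$, set

$$A(a)=Q+ae_0v^T,\qquad G(a)=\|A(a)^Te_0\|.$$

Then $A(a)p=ae_0$. For LSQR we have $A(a)A(a)^T=M_{a^2}$, and for MINRES-QLP we have $A(a)=M_a$. By Lemma 4.2, and trivially for LSMR, the solver applied to $(A(a),e_0)$ returns $p/a$, and $\beta\le G(a)\le2\beta$.

The explicit form of $A(a)^Te_0$ shows that $G$ is increasing and that $G(2\sigma_0)\le2G(\sigma_0)$. It also gives $G(a)\ge a\|p\|$; for MINRES-QLP this uses $a\|p\|\le2\beta^2\le\beta$.

*i)* For the step $p/a$, the ratio $\|s\|/\|g\|=\|p\|/(aG(a))$ is decreasing in $a$ and varies by a factor of at most four. It is unchanged when the right-hand side is rescaled. The factor by which Step 2 multiplies $s$ is therefore monotone in $a$ and takes at most three values.

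Since $(6/5)^3<2$, this factor has a constant value $\theta$ on some interval $[\sigma,\frac65\sigma]\subset[\sigma_0,2\sigma_0]$. Either $\theta=1$ or

$$\theta>\frac{\Lambda\sigma G(\sigma)}{2\|p\|}\ge\frac{\sigma^2}2.$$

Take $\phi$ from Lemma 4.1 for these $\sigma$ and $\theta$, and define

$$R(x)=Qx-\phi(v^Tx)\,e_0,\qquad x\in\mathbb R^\nu. \tag{15}$$

If $\nu<n$, append the remaining coordinates of $x$ as further residuals. They vanish at all iterates and do not affect the Krylov spaces.

At $x=\xi p$ we have $R(x)=-\phi(\xi)e_0$ and $J(x)=A(-\phi'(\xi))$. The stated properties of $R$ follow from Lemma 4.1 i). Whenever $-\phi'(\xi)\in[\sigma,\frac65\sigma]$, Steps 1 and 2 produce

$$d=-\theta\,\frac{\phi(\xi)}{\phi'(\xi)}\,p,\qquad g^Td=-\theta\phi(\xi)^2.$$

Since $f(\xi p)=\phi(\xi)^2/2$ for all $\xi$, the algorithm reproduces the scalar iteration of Lemma 4.1 on the line spanned by $p$. For $k\le\sigma^{-2}$ we get $\|\nabla f(x_k)\|\ge\phi_{\min}\beta>\epsilon$. Hence $N_\epsilon\ge\sigma_0^{-2}/4$.

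*ii)* We first choose a matrix $A$ for which the solver, with $b=e_0$, returns a solution $s$ of $As=e_0$ with a long component $s_\perp$ orthogonal to $A^Te_0$.

For LSQR and MINRES-QLP, take $A=A(\sigma_0)$. Then $\|s_\perp\|^2\ge\sigma_0^{-2}-\beta^{-2}\ge\sigma_0^{-2}/2$. For LSMR, take

$$A=\beta\begin{pmatrix}1&0\\-1&\psi\end{pmatrix},\qquad\psi=\frac2{\sqrt{1-\eta^2}}.$$

After one LSMR iteration, the left-hand side of (2) divided by $\|g\|$ equals $(2-\eta^2)^{-1/2}>\eta$. So $s=\beta^{-1}(1,1/\psi)^T$ and $\|s_\perp\|=1/(\beta\psi)$.

In all three cases $\|s_\perp\|^2=\Omega(\mathcal C_\epsilon)$ and $G:=\|A^Te_0\|\in[\beta,2\beta]$. Pad $A$ with zeros to order $n$, let $u=A^Te_0/G$, and define

$$R(x)=x-(u^Tx)\,u+(G\,u^Tx-1)\,u.$$

At a point $x=\xi u$ with $\varrho=1-G\xi>0$, we have $\|R(x)\|=\varrho$ and $\nabla f(x)=-\varrho Gu$. We choose the model according to the step-length, and both choices have the exact gradient.

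- If $t_k>2/\|s_\perp\|^2$, use $(A,-\varrho e_0)$. The step is $\varrho s$. It is rejected, because
$$f(x+t_k\varrho s)=\tfrac12\varrho^2\big((1-t_k)^2+t_k^2\|s_\perp\|^2\big)>f(x).$$
- Otherwise, use the identity matrix with $\widetilde R_k=\nabla f(x)$. The step is $-\nabla f(x)$. If accepted, it keeps the iterate on the line and multiplies $\varrho$ by $1-t_kG^2$.

For $k\le\|s_\perp\|^2/(4G^2)$ it follows that $\varrho\ge\frac12$ and $\|\nabla f(x_k)\|\ge\beta/2>\epsilon$. Hence $N_\epsilon=\Omega(\epsilon^{-2}\mathcal C_\epsilon)$. ∎

Part i) separates the solvers on one and the same problem. On the systems (15) where LSQR needs $\Omega(\epsilon^{-4})$ iterations, or MINRES-QLP needs $\Omega(\epsilon^{-8})$, LSMR needs $O(\epsilon^{-2}\log\frac1\epsilon)$ by Theorem 3.5.

Part ii) shows that Theorem 3.5 ii) is sharp under Assumption 3.3. Its models are adversarial, and we do not claim that a particular sampling rule generates them.

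Early termination cannot be dispensed with. If the models are minimized exactly, Lemma 4.2 is not needed, and the symmetric construction in part i) works with $\nu=2$ and any $\sigma_0\le\beta^2/2$. Letting $\sigma_0\to0$ makes $N_\epsilon$ arbitrarily large, with $\epsilon$, $n$ and $C$ fixed.

## 5 Conclusions

Stopping the inner solver at its first iterate satisfying a constant forcing condition gives a convergent Gauss-Newton line-search method, with no regularization and no lower bound on singular values. Its complexity depends on the solver. With a cap on the step, LSMR attains the order $\epsilon^{-2}$ of Levenberg-Marquardt methods. LSQR loses a factor $\min\{n,\epsilon^{-2}\}$, and the complexity with MINRES-QLP is the square of that with LSQR.

These are worst-case results in exact arithmetic, and they do not predict typical behavior. We have not determined whether the logarithm in Theorem 3.5 iii) is necessary, nor whether the exact-model lower bounds persist for Armijo constants beyond (13).
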